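# Storage allocation with few relocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request for a resource specifies a period, a size and a profit. In bandwidth allocation, the accepted requests only have to respect the capacity at every moment. In storage allocation, each of them must also keep one contiguous range of addresses. We determine how much of the difference between the two problems remains, in the off-line setting, when every accepted request may be moved at most $k$ times. If the capacity is constant over time, the worst-case fraction of the bandwidth optimum that is lost is $2^{-\Theta(k)}$. If the capacity may vary, it is $\Theta(1/k)$. The upper bounds use no extra capacity, hold for arbitrary sizes and profits, and do not depend on the number of requests. They are attained by polynomial-time algorithms that convert bandwidth allocations into storage allocations. We also show that $O(\log(1/\epsilon))$ moves per request suffice to store all requests within $1+\epsilon$ times the current load, and that this order is optimal.

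## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of requests, all known in advance, for a resource that is available in time slots $1,\dots,T$. Request $i$ has a *period* $I_i$, which is an interval of slots, a positive integer *size* $d_i$ and a *weight* $w_i>0$. The weights are *proportional* if $w_i=d_i|I_i|$. Slot $t$ has an integer capacity $K(t)$, and the capacity is *uniform* if $K(t)=K$ for all $t$. For $A\subseteq N$, let $A(t)$ be the set of its requests that are present in slot $t$. Their total size $m_t(A)$ is the *load*. The set $A$ is *feasible* if $m_t(A)\le K(t)$ for all $t$.

The Bandwidth Allocation Problem (BAP) asks for a feasible set of maximum weight. The Storage Allocation Problem (SAP) also requires a fixed contiguous range of addresses for each accepted request. Chen et al. (2002) studied the two problems side by side. They exhibit a feasible set that cannot be stored, and they observe that the difference disappears if the ranges may change freely. In that case, however, a request may be moved whenever another one arrives or leaves. We ask how many moves are really needed.

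A *$k$-allocation* of $A$ assigns an integer address $y_i(t)\ge0$ to every $i\in A$ in every slot $t\in I_i$. The ranges $[y_i(t),y_i(t)+d_i)$ must be disjoint in each slot, and each function $y_i$ may change its value at most $k$ times. Moves between the same two slots are simultaneous. The *height* in slot $t$ is the largest value of $y_i(t)+d_i$, and the allocation is *admissible* if its height never exceeds $K(t)$. Let $\mathrm{OPT}_k$ be the maximum weight of a set with an admissible $k$-allocation. Then $\mathrm{OPT}_0$ is the optimum of the SAP and $\mathrm{OPT}_\infty$ is that of the BAP.

A move may be the transfer of a customer to other adjacent rental units, the retuning of a connection, or the copying of a buffer. A bound on $k$ is a promise to every single customer. It also bounds the total cost of relocation, however that cost varies among the requests.

The BAP, also called unsplittable flow on a path, has a polynomial-time approximation scheme (Grandoni et al., 2022). For the SAP, the best published polynomial-time guarantees that we know of are $1/2-\epsilon$ in general and $32/63-\epsilon$ for uniform capacity (Mömke and Wiese, 2015, 2020). With slightly enlarged capacities, the latter paper obtains $2/3-\epsilon$ in polynomial time and $1-\epsilon$ in quasi-polynomial time. When all requests are small, Buchsbaum et al. (2004) store them without moves in little more than the maximum load.

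Moves have mainly been studied in the on-line *memory reallocation* problem (Bender et al., 2017; Kuszmaul, 2023). There all requests are served, an $\epsilon$ fraction of the memory is spare, and the overhead is the volume moved divided by the volume inserted or deleted. Jin (2026) achieves expected overhead $O(\log^4(1/\epsilon)(\log\log(1/\epsilon))^2)$. Farach-Colton et al. (2024) prove a lower bound of $\Omega(\log(1/\epsilon))$, valid even off-line, when the height must follow the current load. The upper bounds in this literature concern aggregate cost and do not limit the moves of an individual request. Moreover, an $\epsilon$ fraction of the capacity cannot always be freed by rejecting a small fraction of the weight, as two requests of size $K/2$ show.

We prove three main results, for every $0<\epsilon\le1/2$:

(i) With uniform capacity, $\mathrm{OPT}_k\ge(1-\epsilon)\mathrm{OPT}_\infty$ for some $k=O(\log(1/\epsilon))$. This order is necessary, even for proportional weights.

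(ii) With arbitrary capacities, the same holds for some $k=O(1/\epsilon)$, and this order is necessary.

(iii) Every set $A$ has an $O(\log(1/\epsilon))$-allocation of height at most $(1+\epsilon)m_t(A)$ in every slot. This matches the off-line lower bound of Farach-Colton et al., with a guarantee for each request.

All hidden constants are absolute, and all allocations can be found in polynomial time for fixed $\epsilon$. We make no claim about the approximability of the SAP without moves. Section 2 treats two special cases, Section 3 proves (iii), and Section 4 proves (i) and (ii).

## 2. Preliminaries and special cases

In our algorithms we assume $T\le2n$. This is achieved by merging the slots between consecutive endpoints of periods and keeping their smallest capacity. We also allow fractional addresses, since rounding them down preserves disjointness and adds neither height nor moves. Logarithms are to base two.

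A family of intervals is *laminar* if any two of its members are nested or disjoint. It *cuts* an interval $J$ into $p$ pieces if $J$ is a disjoint union of at most $p$ members.

**Observation 1.** If the periods of some items are cut into pieces from one laminar family, then each piece can be given a fixed address so that the height always equals the load. If the pieces come from two laminar families and the load never exceeds $K$, they can be placed within height $K$.

To see this, order the pieces of one family by non-increasing length. The address of a piece is the total size of the earlier pieces that contain it. The pieces present in any slot form a chain, so they are stacked without holes. A second family is stacked downwards from $K$.

When an interval is partitioned into subintervals, a union of consecutive parts is called a *run*.

**Observation 2.** Suppose that the horizon is partitioned into intervals, these are partitioned again, and so on. For each interval of this hierarchy choose a laminar family of runs of its parts. Then all the chosen runs, together with the intervals of the hierarchy, form a laminar family.

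Indeed, if two different nodes of the hierarchy meet, one of them lies within a single part of the other.

Repeated halving of $p$ consecutive parts gives the familiar *dyadic family*. It is laminar and cuts every run into $O(\log 2p)$ pieces. Hence every feasible set has an admissible $O(\log 2n)$-allocation. Our task is to remove the dependence on $n$. Sections 2.1 and 2.2 do so in two cases, the first of which is the cardinality constraint of Chen et al. (2002).

**Theorem 1.** *Let $A$ be a feasible set.*

*(i) If at most $L$ requests of $A$ are present in any slot, then $A$ has an admissible $O(\log 2L)$-allocation.*

*(ii) If the capacity is uniform and $0<\epsilon\le1/4$, then $A$ has an $O(\log(1/\epsilon)/\log\log(1/\epsilon))$-allocation of height at most $(1+\epsilon)K$.*

### 2.1. Cutting periods of bounded overlap

An interval $J$ *enters* an interval $W$ if they meet and neither contains the other. Then $J\cap W$ is a proper prefix or suffix of $W$, so $J$ determines one cut point inside $W$. The recursion in the next proof resembles the construction of tree-partitions by Ding and Oporowski (1995).

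**Lemma 1.** *Let a finite collection of intervals and an integer $L\ge1$ be given.*

*(i) If every slot lies in at most $L$ of the intervals, then some laminar family cuts each interval into $O(\log 2L)$ pieces.*

*(ii) If every slot lies in at most $L$ of those intervals that do not contain slot 1, then some laminar family cuts each interval into $L+1$ pieces.*

**Proof.** (i) We process windows recursively, starting with the whole horizon and stopping at single slots. An interval that enters a window $W$ contains its first or last slot, so at most $2L$ intervals enter $W$. Divide $W$ at their cut points, or at an arbitrary interior point if there are none. Take the dyadic family on the resulting segments, of which there are at most $2L+1$, and process each segment as a window. The union of these families is laminar by Observation 2.

Let $W$ be the smallest window containing an interval $J$. Unless $W$ is a single slot, $J$ consists of a possibly empty run of segments of $W$ and its intersections with at most two segments $W'$ that it enters. Each $J\cap W'$ is a run of segments of $W'$. Thus $J$ consists of at most three runs, each cut into $O(\log2L)$ pieces.

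(ii) Cut $J$ at the start of every interval that starts strictly inside $J$ and ends after $J$. These intervals contain the last slot of $J$ but not slot 1, so there are at most $L$ cuts.

Consider two intervals $J$ and $J'$, named so that $J'$ ends later than $J$, or ends together with $J$ and contains it. Any boundary of a piece of $J'$ that is interior to $J$ is the start of an interval ending after $J$. It is therefore a cut point of $J$. So each piece of $J$ is contained in, or disjoint from, each piece of $J'$. ∎

Lemma 1(i) and Observation 1 prove Theorem 1(i).

### 2.2. Packing small requests into boxes

We use the following theorem of Buchsbaum et al. (2004). There is an absolute integer $c_0\ge1$ such that requests of maximum load at most $M$ and sizes at most $\alpha M$, where $0<\alpha\le1$, can be stored without moves within height $(1+c_0\alpha^{1/7})M$, in polynomial time.

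As in their paper, a *box* is an item with its own period and size that holds requests at fixed offsets without overlap. A request in a box moves only when the box does.

**Lemma 2.** *Let $0<\eta\le1$ and $\delta=(\eta/(8c_0))^{21}$. Let $X$ have maximum load at most $M$ and sizes at most $\delta M$. Then $X$ can be packed into boxes so that at most $1/\delta$ boxes are present in any slot $t$, with total size at most $m_t(X)+\eta M$. The period of each box is the union of the periods of its requests.*

**Proof.** Scale so that $M=1$, and put $\alpha=(\eta/(8c_0))^7$. Then $\delta=\alpha^3$ and $\alpha\le\eta/8$. In each slot $t$ add $\lfloor(1-m_t(X))/\alpha\rfloor$ dummy requests of size $\alpha$ that last for this slot only. The theorem above stores everything within height $1+\eta/8$.

Cover this range with lanes of height $\alpha^2$, and assign each request of $X$ to the lane containing its address. The requests of a lane fit into a strip of height $(1+\alpha)\alpha^2$. A lane is *busy* when one of its requests is present. Create a box of size $(1+\alpha)\alpha^2$ for every lane and every maximal interval in which it is busy.

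In slot $t$, the dummies have total size between $1-m_t(X)-\alpha$ and $1$. Each contains whole lanes of total height at least $\alpha-2\alpha^2$, and these lanes are not busy. Hence the busy lanes have total height at most
$$(1+\eta/8+\alpha^2)-(1-m_t(X)-3\alpha)\le m_t(X)+5\eta/8\le2 .$$
So at most $2/\alpha^2\le1/\delta$ boxes are present. Their total size is at most $m_t(X)+5\eta/8+2\alpha\le m_t(X)+\eta$. ∎

To prove Theorem 1(ii), apply Lemma 2 with $M=K$ and $\eta=\epsilon$ to the requests of size at most $\delta K$. Let every other request be a box by itself. In any slot there are at most $L=\lceil2/\delta\rceil$ boxes, of total size at most $(1+\epsilon)K$.

Now repeat the proof of Lemma 1(i) with a replacement for the dyadic family. Build a balanced tree of degree $b=1+\lceil\sqrt{\log L}\rceil$ on the segments of each window. Put all nodes, and all initial runs of the children of a node, into one family. Put all final runs of the children of a node into a second family. Both families are laminar by Observation 2. A run of segments needs at most $b$ children of the lowest node containing it, and at most two pieces on each lower level. This gives $O(b+\log_bL)$ pieces, and Observation 1 completes the proof.

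## 3. The space approximation

Fix a set $A$ and an integer $q\ge1$. The *margin* $\sigma(t)$ of $A$ in slot $t$ is the largest integer $x\ge0$ such that
$$\sum_{i\in A(t)}\min\{d_i,x\}\ge qx .$$
For $q=1$ the margin is the load. For large $q$ it is an amount of capacity that can be freed cheaply, as Section 4 will show.

We shall store $A$ while wasting only a fraction of the margin. The difficulty is that the margin can range over arbitrarily many orders of magnitude within one period. As a result, the number of boxes present in a slot will not be bounded. We establish three weaker properties, and then show that they suffice.

**Lemma 3.** *Let $0<\theta\le1$. We can give each slot an integer level $\lambda(t)$ and pack $A$ into boxes, each with an integer class, so that the boxes present in slot $t$ have total size at most $m_t(A)+\theta\sigma(t)$. Moreover, for some integer $D$ with $2q\le D\le(2q/\theta)^{O(1)}$:*

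*(a) each slot lies in at most $D$ boxes of any one class;*

*(b) slot $t$ lies in fewer than $q$ boxes of class greater than $\lambda(t)$;*

*(c) if all slots of an interval have level at least $j+2$, then every box of class $j$ that meets the interval contains it.*

**Proof.** Put $\Lambda=\lceil14q/\theta\rceil$, and let $\lambda(t)$ be the least integer $j\ge0$ with $\Lambda^j>\sigma(t)$. Then
$$\sum_{i\in A(t)}\min\{d_i,\Lambda^j\}<q\Lambda^j\qquad\text{for all }j\ge\lambda(t).\tag{1}$$
The class of request $i$ is the least $j\ge0$ such that $d_i\le\Lambda^j$ and $I_i$ contains a slot of level at most $j$. A request of class $j$ that is present in slot $t$ contains the nearest such slot at or before $t$, or the nearest one at or after $t$. By (1), the load of class $j$ never exceeds $M_j=2q\Lambda^j$.

*Packing.* Let $\eta=1/(2q\Lambda^2)$ and take $\delta$ from Lemma 2. Call a request of class $j$ *small* if its size is at most $\delta M_j$. Its size is then at most $\Lambda^{j-2}$. Hence $j\ge2$ and, by the minimality of $j$, all its slots have level at least $j$.

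Pack the small requests of class $j$ by Lemma 2, and let each other request of class $j$ be a box by itself. These are the boxes of class $j$. At most $2/\delta$ of them are present in any slot. Their total size exceeds the load of the class by at most $\eta M_j=\Lambda^{j-2}$, so it is at most $3q\Lambda^j$. In slots of level below $j$ there is no excess.

*Prolonging.* A *$j$-plateau* is a maximal interval of slots of level at least $j+2$. Prolong each box of class $j$ over every $j$-plateau that it meets. This gives (c).

Before prolongation, every box of class $j$ contained a slot of level at most $j$. If it met a $j$-plateau, it therefore contained the first or the last slot of that plateau. So on a $j$-plateau there are now at most $4/\delta$ boxes of class $j$, of total size at most $6q\Lambda^j$. Elsewhere nothing has changed. Thus (a) holds with $D=4/\delta$.

A box of class $j>\lambda(t)$ that contains $t$ holds no small requests, and it was not prolonged over $t$. It is therefore a single request of $A(t)$, whose size exceeds $\Lambda^{\lambda(t)}$ by the definition of classes. So (b) follows from (1).

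Finally, consider the excess of the total box size over the load in a slot $t$ of level $\lambda$. It is zero if $\lambda\le1$. Otherwise it is at most
$$2\Lambda^{\lambda-2}+\sum_{j\le\lambda-2}6q\Lambda^j\le14q\Lambda^{\lambda-2}\le\theta\Lambda^{\lambda-1}\le\theta\sigma(t).\qquad∎$$

The next lemma is the central step. Its two parts explain why uniform and arbitrary capacities behave differently.

**Lemma 4.** *Suppose that (a), (b) and (c) hold with $D\ge2q$.*

*(i) The union of two suitable laminar families cuts the period of every box into $O(\log D)$ pieces.*

*(ii) One suitable laminar family cuts the period of every box into $O(q+\log D)$ pieces.*

**Proof.** We identify boxes with their periods. Call a box *active* at a slot $t$ if it contains $t$ and its class is at least $\lambda(t)-1$. By (a) and (b), at most $3D$ boxes are active at any slot. Property (c) gives the following test.

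(∗) Let $t$ be a slot of minimum level in an interval $Z$. A box that contains $t$ but does not contain $Z$ is active at $t$.

*The hierarchy.* A *window* is now an interval whose neighboring slots, if any, have lower level than all its own slots. The whole horizon is a window. A box that enters a window is active at one of its neighbors, by (∗). So at most $6D$ boxes enter a window. We process a window $W$ in three steps.

1. Divide $W$ into segments at the cut points of the entering boxes. In each segment choose a slot $c$ of minimum level. The part of the segment up to and including $c$ is a *slope*, read from left to right. The rest, if non-empty, is another slope, read from right to left. There are at most $12D+2$ slopes.

2. Read each slope in its own direction. Start a new *zone* at its first slot and at every slot whose level is lower than all earlier levels in the slope. The level of a zone is that of its first slot, and it is the minimum level in the zone. Zone levels strictly decrease along the slope.

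3. In each zone, *mark* the slots whose level equals that of the zone. The maximal intervals of unmarked slots in the zone are *gaps*. The marked slots and the gaps are the *atoms* of the zone.

Each chosen slot $c$ is marked. A neighbor of a gap is a marked slot of the same zone, the first slot of the next zone, or the slot $c$ of its segment. In every case it has lower level than all slots of the gap. Thus each gap is a window, smaller than $W$, and we process it recursively. We obtain a hierarchy of windows, slopes, zones and atoms. All its intervals are put into a family $F$.

*The parts of a box.* Let $W$ be the smallest processed window containing a box $J$. The box enters at most two gaps $W'$ of $W$, and each $J\cap W'$ is a run of slopes of $W'$. The rest of $J$ is a union of consecutive atoms of $W$. From it we take the whole slopes, then the remaining whole zones, and then the remaining atoms. Altogether $J$ is divided into:

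- at most three runs of slopes of a window;
- at most two runs of zones of a slope, each consisting of all zones of that slope contained in $J$;
- at most two runs of atoms of a zone, each in a zone that $J$ does not contain.

We treat these three types in turn.

*Runs of slopes.* Add to $F$ the dyadic family on the slopes of each window. It cuts every such run into $O(\log D)$ pieces.

*Runs of atoms.* Single atoms are already in $F$, so consider the longer runs in one zone. By (∗), the box of such a run is active at every marked slot of the run. Hence a marked slot lies in at most $3D$ of these runs. A gap lies in at most $6D$ of them, because each also contains a marked slot next to the gap. Apply Lemma 1(i) with atoms in the role of slots, and add the result to $F$. Each run is cut into $O(\log D)$ pieces.

*Runs of zones.* Let a slope have zones $Z_1,Z_2,\dots$ in reading order, with levels $\ell_1>\ell_2>\cdots$. Call a run $Z_a,\dots,Z_b$ *initial* if $a=1$.

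If $a>1$, the box contains $Z_a$ but not $Z_{a-1}$. By (∗), applied to $Z_{a-1}\cup Z_a$, its class is at least $\ell_a-1$. Shorten the run by splitting off its first two zones, or its only zone, as separate pieces. For every remaining zone $Z_e$ we have $\ell_e\le\ell_a-2$, so the class of the box exceeds $\ell_e$. By (b), applied at the first slot of $Z_e$, each zone lies in fewer than $q$ shortened runs.

For (i), apply Lemma 1(i) to the shortened runs, with zones in the role of slots, and add the result to $F$. Put the initial runs, which form a chain in each slope, into a second family $G$. Every run of zones is cut into $O(\log 2q)$ pieces.

For (ii), apply Lemma 1(ii) to the initial and shortened runs together, and add the result to $F$. Every run of zones is cut into $O(q)$ pieces.

In both cases the families are laminar by Observation 2. ∎

All these constructions are efficient, and only non-empty classes need to be considered. Lemmas 3 and 4 and Observation 1 therefore give the following.

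**Theorem 2.** *Let $A$ be any set of requests, let $q\ge1$ be an integer and let $0<\theta\le1$. In time polynomial in the input length, $q$ and $1/\theta$, we can find:*

*(i) an $O(\log(2q/\theta))$-allocation of $A$ of height at most $\max_t\{m_t(A)+\theta\sigma(t)\}$;*

*(ii) an $O(q+\log(2/\theta))$-allocation of $A$ of height at most $m_t(A)+\theta\sigma(t)$ in every slot $t$.*

For lower bounds we use the *crossover of order $r$*. It has times $1,\dots,r$ and, for each $j=1,\dots,r$, an *early* request with period $\{1,\dots,j\}$ and a *late* request with period $\{j,\dots,r\}$. This is essentially the sequence of Farach-Colton et al. (2024). We need their bound in the following abstract form.

**Lemma 5.** *Let $r=2^{6(k+1)}$. At each time, order the requests present in the crossover from front to back. Then the periods cannot all be divided into at most $k+1$ intervals so that, during each interval, the number of early requests and the number of late requests behind the request remain constant.*

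**Proof.** Suppose that such a division exists. At time $t$ there are $r-t+1$ early and $t$ late requests. Consider the request in position $p$ from the front. At least $r-t+2-p$ early requests and at least $t+1-p$ late requests are at or behind its position. The same is true at every time $u$ of its current interval, and so $|u-t|\le p-1$. This interval therefore has length at most $2p-1$.

We count the intervals by summing the reciprocals of their lengths over all times and positions. Their number is at least
$$r\sum_{p=1}^{r+1}\frac1{2p-1}>\frac r2\ln r>2r(k+1).$$
This is impossible, since there are only $2r$ requests. ∎

**Theorem 3.** *For $0<\epsilon\le1/2$, every set $A$ has an $O(\log(1/\epsilon))$-allocation of height at most $(1+\epsilon)m_t(A)$ in every slot $t$. It can be found in time polynomial in the input length and $1/\epsilon$. The order of the number of moves is best possible.*

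**Proof.** Apply Theorem 2(ii) with $q=1$ and $\theta=\epsilon$.

For tightness, take the crossover of Lemma 5, with early requests of size 1 and late requests of size $r+1$. Its load is always less than $2r^2$. If $\epsilon\le1/(2r^2)=2^{-12k-13}$, an allocation of the stated height has no holes. The address of a request then determines how many requests of each kind lie below it. By Lemma 5, some request moves more than $k$ times. ∎

## 4. The profit approximation

We now return to the given capacities. We first free the margins by rejecting a small fraction of the weight, and then construct instances showing that the resulting bounds are tight.

### 4.1. Freeing the margins

Creating slack by rejection is an idea used for the BAP by Grandoni et al. (2017). The procedure below, with its factor of four, is the loss-minimization algorithm of Bar-Noy et al. (2001). We compare its cost with $w(A)$ by means of truncated sizes, as in the knapsack-cover inequalities of Carr et al. (2000).

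**The rejection algorithm**

Start with $S=\emptyset$ and with residual weights equal to the weights. While some slot has a positive deficit $\sigma(t)-m_t(S)$, choose a slot $t$ with the largest deficit $\rho$. Lower the residual weight of each $i\in A(t)\setminus S$ by $z\min\{d_i,\rho\}$, where $z\ge0$ is the largest value that keeps these weights non-negative. Add to $S$ one of these requests whose residual weight is zero.

When no positive deficit remains, examine the chosen requests in reverse order. Discard each one whose removal creates no positive deficit. Reject the set $R$ that remains.

**Lemma 6.** *For $q\ge2$, the algorithm finds $R\subseteq A$ with $m_t(R)\ge\sigma(t)$ for all $t$ and $w(R)\le4w(A)/(q-1)$.*

**Proof.** Fix an iteration, with its $S$, $t$ and $\rho$. Since $\rho\le\sigma(t)$ and $m_t(S)<\sigma(t)$,
$$\sum_{i\in A(t)\setminus S}\min\{d_i,\rho\}\ge\frac{\rho}{\sigma(t)}\bigl(q\sigma(t)-m_t(S)\bigr)\ge(q-1)\rho .$$
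So the iteration can be carried out. Summing over all iterations gives $w(A)\ge(q-1)\sum z\rho$.

Each $j\in R$ was kept because its removal would have created a positive deficit in some slot $u_j\in I_j$. At that moment the current set contained $R$ and all requests chosen before $j$. Put $R'=R(t)\setminus S$. For $j\in R'$ it follows that
$$m_{u_j}(R'\setminus\{j\})<\sigma(u_j)-m_{u_j}(S)\le\rho .$$
Among the $j\in R'$ with $u_j\ge t$, if there are any, take one with the smallest $u_j$. All the others in this group contain $u_j$, so the group contributes at most $2\rho$ to $\sum_{i\in R'}\min\{d_i,\rho\}$. The group with $u_j<t$ is symmetric. All requests of $R$ end with residual weight zero, and hence $w(R)\le4\sum z\rho$. ∎

### 4.2. Instances that force a loss

Fix $k\ge1$. Our two instances have a common frame. Take a rooted ordered tree whose leaves have depth $H$ and whose inner nodes have $b$ children each. The *span* of a leaf is one slot. The *turn* of a non-root node is its span followed by one further slot, its *checkpoint*. The span of an inner node is the concatenation of the turns of its children. The span of the root is the horizon.

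Each leaf has a *probe*, which is a request lasting from the checkpoint of the leaf to the end of the horizon. In order of their starting times, the probes have sizes $1,2,4,\dots$. Let $\mu$ be an integer greater than their total size.

Each inner node has some *big* requests, whose periods are runs of turns of its children. If there are $g$ big requests in all, their sizes are $\mu(2^g+2^i)$ for $i=0,\dots,g-1$. Different sets of big requests then have different total sizes, all of them multiples of $\mu$.

*Instance 1.* Let $H=k+2$ and $b=2kH$. Each inner node has one big request, which covers its span. The capacity is $K(t)=m_t(N)$.

*Instance 2.* Let $r=2^{6(k+1)}$, $B=4rk$, $b=rB$ and $H=4r(k+2)$. Divide the children of each inner node into $r$ consecutive groups of $B$. The big requests of the node form a crossover of order $r$, in which time $\tau$ is stretched over the turns of group $\tau$. The uniform capacity $K$ is four times the maximum load of the big requests and probes. In each slot, add a one-slot *filler* request that brings the load to exactly $K$. Jin (2026) uses a similar filling object in an on-line lower bound.

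In both instances $N$ is feasible, so $\mathrm{OPT}_\infty=w(N)$ for any weights. Fix an admissible $k$-allocation of a subset of $N$. Call a slot *tight* if all requests present in it, except possibly probes, are accepted.

Consider an accepted big request or probe in a tight slot. In Instance 1 there is only one *side*, and the space *behind* the request is the space below it. In Instance 2 the request lies on the lower or the upper side of the filler, and hence in the lowest or the highest quarter of the addresses. The space behind it is the space between it and the corresponding end of the memory.

In either case, the space behind the request consists of big requests and a *remainder*. The remainder is at most the total size of the probes present, whether accepted or not, and so it is less than $\mu$. Our choice of sizes now gives the following.

**Observation 3.** If a big request or probe has the same address in two tight slots, then in both slots it is on the same side, has the same big requests behind it, and has the same remainder.

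Consider a path $v_0,\dots,v_H$ from the root to a leaf. Let $s$ be the slot of the leaf, $x$ its probe, and $t_h$ the checkpoint of $v_h$, so that $s<t_H<\dots<t_1$. The big requests present in slot $t_h$ belong to $v_0,\dots,v_{h-1}$, and those present in slot $s$ belong to $v_0,\dots,v_{H-1}$. When these slots are tight, call step $h$ *blocking* if each side holds a big request of $v_{h-1}$ that keeps its address throughout the turn of $v_h$.

**Lemma 7.** *If $x$ is accepted and $s,t_1,\dots,t_H$ are tight, then at most $k+1$ steps are blocking.*

**Proof.** Let step $h$ be blocking, and take the stationary request of $v_{h-1}$ on the side that $x$ occupies in slot $t_h$. The probes present in slot $s$ have total size less than $d_x$. So the remainder of this request is less than $d_x$ in slot $s$, and by Observation 3 also in slot $t_h$. The probe $x$ does not fit behind the request, and therefore the request is behind $x$ in slot $t_h$.

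This request is absent in slots $t_1,\dots,t_{h-1}$. By Observation 3, $x$ has different addresses at the checkpoints of any two blocking steps. ∎

We now choose the path uniformly at random and declare certain requests *relevant* to it. Let $p_i$ be the probability that request $i$ is relevant. The sum of $p_i$ over the rejected requests is at least the probability that some relevant request is rejected.

**Lemma 8.** *With suitable weights, Instance 1 satisfies $\mathrm{OPT}_k\le\bigl(1-\frac1{2k+6}\bigr)\mathrm{OPT}_\infty$.*

**Proof.** The relevant requests are $x$ and the big requests of $v_0,\dots,v_{H-1}$. Put $w_i=p_i$, so that $w(N)=H+1=k+3$.

A big request moves during the turns of at most $k$ children of its node. So, with probability at least $1-Hk/b=1/2$, there is no $h$ for which the request of $v_{h-1}$ moves during the turn of $v_h$. If all relevant requests were then accepted, all $k+2$ steps would be blocking, contrary to Lemma 7. Hence the rejected weight is at least $1/2$. ∎

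With uniform capacity, a probe could escape to the other side of the memory. The crossovers prevent this often enough.

**Lemma 9.** *For every $k\ge1$ there is an instance with uniform capacity and proportional weights in which $\mathrm{OPT}_k\le(1-2^{-O(k)})\mathrm{OPT}_\infty$.*

**Proof.** We start from Instance 2. A *column* of an inner node $v$ consists of the $r$ children that have the same position within their groups. The relevant requests are:

- the probe $x$ and the filler of slot $s$;
- all big requests of $v_0,\dots,v_{H-1}$;
- for each $h$, the fillers of the $r$ checkpoints in the column of $v_h$.

Call a column of $v$ *quiet* if no big request of $v$ moves during the turn of any of its members. These requests make at most $2rk$ moves in all, so at least half of the $B$ columns are quiet. Call a child of $v$ *good* if its column is quiet and one of the following holds: some checkpoint of the column is not tight, or big requests of $v$ lie on both sides at the child's own checkpoint.

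Every quiet column contains a good child. Otherwise its $r$ checkpoints are tight, and at each of them the big requests of $v$ lie on a single side. Order these requests from the filler towards the end of the memory. By Observation 3, a request has the same requests behind it for as long as it keeps its address. This contradicts Lemma 5.

Thus each step of the path reaches a good child with probability at least $1/(2r)$, whatever happened before. In independent trials with this success probability, the expected time to $k+2$ successes is $2r(k+2)=H/2$. By Markov's inequality, the path contains at least $k+2$ good children with probability at least $1/2$.

If all relevant requests are accepted, then $s$ and all checkpoints in the columns of the path are tight. Every step to a good child is then blocking. Lemma 7 therefore gives
$$\sum_{i\text{ rejected}}p_i\ge\frac12 .\tag{2}$$

It remains to make the weights proportional. Put $U=\mu2^g$. Big requests have sizes between $U$ and $2U$, fillers have size at least $U$, and $K=O(rHU)$. Replace the checkpoint of each node of depth $h$ by $b^{H-h}$ identical slots, stretching the requests that contain it. The horizon now has $(H+1)b^H$ slots. Prolong each probe $i$ by $\lceil U/d_i\rceil$ new slots of capacity $K$ beyond the end.

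The set $N$ remains feasible. Restricting an allocation to one copy of each original slot adds no moves, so (2) still holds. For the weights $w_i=d_i|I_i|$ we have the following bounds.

| Request | $p_i$ | Lower bound on $w_i$ |
|---|---|---|
| Big request of a node of depth $h-1$ | $b^{1-h}$ | $UBb^{H-h}$ |
| Filler of a checkpoint of depth $h$ | $rb^{-h}$ | $Ub^{H-h}$ |
| Probe, or filler of a leaf slot | $b^{-H}$ | $U$ |

In each case $w_i\ge Ub^Hp_i/r$. By (2), the rejected weight is at least $Ub^H/(2r)$. The total weight is at most $K(H+1)b^H+2Ub^H$. The ratio of the two is $\Omega(1/(r^2H^2))=2^{-O(k)}$. ∎

### 4.3. The main results

**Theorem 4.** *Let $0<\epsilon\le1/2$. Given a feasible set $A$, we can find an admissible $k$-allocation of a subset of weight at least $(1-\epsilon)w(A)$, in time polynomial in the input length and $1/\epsilon$, where*

*(i) $k=O(\log(1/\epsilon))$ if the capacity is uniform;*

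*(ii) $k=O(1/\epsilon)$ for arbitrary capacities.*

*Both orders are best possible regardless of running time, the first even for proportional weights. Thus, as $k$ grows, the supremum of $1-\mathrm{OPT}_k/\mathrm{OPT}_\infty$ is $2^{-\Theta(k)}$ for uniform capacity and $\Theta(1/k)$ for arbitrary capacities.*

**Proof.** Let $q=\lceil4/\epsilon\rceil+1$, compute $R$ by Lemma 6, and put $A'=A\setminus R$. Then $w(A')\ge(1-\epsilon)w(A)$. The margin $\sigma'$ of $A'$ is at most the margin $\sigma$ of $A$. Hence, in every slot,
$$m_t(A')+\sigma'(t)\le m_t(A)-m_t(R)+\sigma(t)\le m_t(A)\le K(t).$$
Apply Theorem 2 to $A'$ with $\theta=1$. Its first part gives (i) and its second part gives (ii). Lemmas 9 and 8 give the respective lower bounds. ∎

The conversion only rejects requests, so it also preserves side constraints that are closed under taking subsets, such as a limit on the number of requests served at a time.

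For every fixed $\epsilon>0$, the algorithm of Grandoni et al. (2022) finds a feasible set of weight at least $(1-\epsilon)\mathrm{OPT}_\infty$ in polynomial time. We apply it and then Theorem 4, each with accuracy $\epsilon/2$.

**Corollary 1.** *For every fixed $0<\epsilon\le1/2$, an admissible storage allocation with relocations, of weight at least $(1-\epsilon)\mathrm{OPT}_\infty\ge(1-\epsilon)\mathrm{OPT}_0$, can be found in polynomial time. It moves each request $O(\log(1/\epsilon))$ times if the capacity is uniform, and $O(1/\epsilon)$ times for arbitrary capacities.*

## References

Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J. and Schieber, B. (2001) A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, **48**, 1069–1090.

Bender, M.A., Farach-Colton, M., Fekete, S.P., Fineman, J.T. and Gilbert, S. (2017) Cost-oblivious storage reallocation. *ACM Transactions on Algorithms*, **13**. arXiv:1404.2019.

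Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N. and Thorup, M. (2004) OPT versus LOAD in dynamic storage allocation. *SIAM Journal on Computing*, **33**, 632–646.

Carr, R.D., Fleischer, L.K., Leung, V.J. and Phillips, C.A. (2000) Strengthening integrality gaps for capacitated network design and covering problems, in *Proceedings of SODA 2000*.

Chen, B., Hassin, R. and Tzur, M. (2002) Allocation of bandwidth and storage. *IIE Transactions*, **34**, 501–507.

Ding, G. and Oporowski, B. (1995) Some results on tree decomposition of graphs. *Journal of Graph Theory*, **20**, 481–499.

Farach-Colton, M., Kuszmaul, W., Sheffield, N. and Westover, A. (2024) A nearly quadratic improvement for memory reallocation, in *Proceedings of SPAA 2024*. arXiv:2405.12152.

Grandoni, F., Mömke, T. and Wiese, A. (2022) A PTAS for unsplittable flow on a path, in *Proceedings of STOC 2022*.

Grandoni, F., Mömke, T., Wiese, A. and Zhou, H. (2017) To augment or not to augment: solving unsplittable flow on a path by creating slack, in *Proceedings of SODA 2017*.

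Jin, C. (2026) Memory reallocation with polylogarithmic overhead. arXiv:2602.15417.

Kuszmaul, W. (2023) Strongly history-independent storage allocation: new upper and lower bounds, in *Proceedings of FOCS 2023*.

Mömke, T. and Wiese, A. (2015) A (2+ε)-approximation algorithm for the storage allocation problem, in *Proceedings of ICALP 2015*.

Mömke, T. and Wiese, A. (2020) Breaking the barrier of 2 for the storage allocation problem, in *Proceedings of ICALP 2020*. arXiv:1911.10871.
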